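\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sharp input ranges for characteristics of noisy scalar switches,\\
and an exact small-gain condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note finds how far the theory of monotone random systems with inputs can
be carried for scalar dissipative equations $d\xi=(f(\xi)+u)\,dt+\sigma\,dW$.
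For $f(\xi)=\xi-\xi^3$ and $|u|\le M$, an input to state characteristic exists
up to $M=(\frac14\log5+o(1))\sigma^2$ as $\sigma\to0$, and no further. If the
limiting input depends only on the past of the noise, the converging input to
converging state property holds up to an explicit threshold that tends to
$\sqrt{2/27}$, and again no further. We also give a necessary and sufficient
small-gain condition for bounded inhibitory feedback between identical such
systems driven by a common noise.
\end{abstract}

\section{Introduction}

\emph{Monotone systems with inputs and outputs}~\cite{AS} are analyzed through
their \emph{characteristics}, which assign to each constant input a globally
attracting state. Marcondes de Freitas and Sontag~\cite{FS1,FS2} carried this
method over to random dynamical systems (RDS)~\cite{Arnold,Chueshov}. They
obtained a converging input to converging state (CICS) theorem, results on
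cascades, and a small-gain theorem. All of these assume that \emph{every}
tempered stationary input produces a globally attracting random equilibrium.
Jiang and Lv~\cite{JL1,JL2} developed the method for white noise, with an
open-loop drift that is linear and stable.

Noise might be expected to enlarge the scope of this theory. A bistable switch
has no deterministic characteristic. With any amount of additive noise,
however, it has a globally attracting equilibrium for each constant input. This
is due to Crauel and Flandoli~\cite{CF}, and was extended to order-preserving
RDS in~\cite{CS,FGS}. The attraction is not uniform~\cite{CDLR}, and the effect
of a constant mismatch between two copies of the switch is estimated
in~\cite{KLS}. These results do not cover stationary inputs that depend on the
noise, which are the inputs produced by a feedback loop. We therefore ask: on
which input ranges does noise create a characteristic, and how much is gained
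by weakening the definition?

We answer this for scalar equations under the dissipativity and growth
conditions (F1) and (F2) below. Call an input \emph{causal} if it depends only
on the past of the noise. Theorem~\ref{thm:causal} gives a necessary and
sufficient condition, at every noise level, for the CICS property to hold for
all causal limiting inputs with values in a compact interval. When the condition
fails, the counterexample is a cascade of two scalar equations.
Theorem~\ref{thm:all} treats all stationary inputs, as~\cite{FS1} requires, for
a nondegenerate bistable switch with small noise. It shows that an anticipating
input of size $O(\sigma^2)$ destroys the characteristic, and it finds the sharp
constant. For $f(\xi)=\xi-\xi^3$ and $|u|\le M$, the two thresholds satisfy
\[
M_{\rm all}(\sigma)\sim\frac{\log5}{4}\,\sigma^2\,,\qquad
M_{\rm causal}(\sigma)\longrightarrow\sqrt{\frac2{27}}\,,\qquad
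\text{as }\sigma\to0\,.
\]
So the CICS theorem of~\cite{FS1} cannot be extended beyond the first threshold
as it stands. For causal limits it extends exactly to the second. Finally,
Theorem~\ref{thm:sg} shows that, for bounded inhibitory feedback and a common
noise, the causal small-gain condition reduces to an inequality between two
explicit $L^2$ norms.

Several tools are borrowed. The optimization in Section~\ref{sec:causal} is a
problem of ergodic control~\cite{ABG}. The principle that a Lyapunov exponent
decides whether two trajectories can remain apart, even when it is zero, is
Baxendale's~\cite{Bax} for Markov flows on compact manifolds; we need a version
for non-Markov inputs on the line. Section~\ref{sec:all} uses a bound of
Loynes's type~\cite{Loynes}, and Section~\ref{sec:sg} uses the doubling
construction of~\cite{ESS}.

\section{Random Dynamical Systems with Inputs}

We begin by recalling the framework of~\cite{FS1}, in the case that we need.
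Let $\Omega$ be the set of continuous paths $\omega\colon\R\to\R$ with
$\omega(0)=0$ and $\omega(t)=o(|t|)$ as $|t|\to\infty$, equipped with the
Wiener measure $\PP$. Put $W_t(\omega):=\omega(t)$. The shift
$\theta_t\omega:=\omega(t+\cdot)-\omega(t)$ preserves $\PP$ and is ergodic.
``$\theta$-almost everywhere'' means on a $\theta$-invariant set of full
measure.

We identify a random variable $Y$ with the stationary process
$Y_t:=Y\circ\theta_t$. It is \emph{tempered} if
$\sup_t|Y_t|e^{-\gamma|t|}<\infty$ for all $\gamma>0$, $\theta$-almost
everywhere. It is \emph{causal} if it is almost surely a measurable function of
$(\omega(s))_{s\le0}$.

Fix $\sigma>0$ and an interval $U=[\alpha,\beta]$ with $\alpha<\beta$. A
\emph{$\theta$-input} is a measurable map $(t,\omega)\mapsto u_t(\omega)\in U$.
We study
\begin{equation}\label{eq:sys}
d\xi_t=(f(\xi_t)+u_t)\,dt+\sigma\,dW_t\,,
\end{equation}
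and assume throughout that
\begin{itemize}
\item[(F1)] $f\in C^2(\R)$ and $\limsup_{|x|\to\infty}f'(x)<0$;
\item[(F2)] $|f'|+|f''|\le C(1+|f|)$ for some constant $C$.
\end{itemize}
In particular $f$, $f'$ and $f''$ are bounded by $Ce^{C|x|}$. Here and below,
$c$ and $C$ denote positive constants that may change from line to line. Every
polynomial of odd degree with negative leading coefficient satisfies (F1) and
(F2).

Equation~\eqref{eq:sys} is solved path by path, as an integral equation, so the
input need not be adapted. Its solution $\varphi(t,\omega,x,u)$ exists for all
$t\ge0$, is strictly increasing in $x$, and is nondecreasing in $u$. Thus it is
a monotone RDS with inputs.\footnote{To have the input space $\R$, as
in~\cite{FS1}, first saturate the input at $\alpha$ and $\beta$. This preserves
monotonicity.}

We write $a:=\sigma^2/2$, and we write $f[x,y]$ for the divided difference
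$(f(y)-f(x))/(y-x)$, with $f[x,x]:=f'(x)$. For a bounded Borel function $k$,
let $\rho_k$ be the probability density
\[
\rho_k(x)\propto\exp\Big(\frac1a\int_0^x(f+k)\Big)\,.
\]
It has Gaussian tails, and it is the unique invariant density of the diffusion
with drift $f+k$ and noise $\sigma\,dW$.

\subsection{Input to State Characteristics}

The \emph{pullback} of a process $u$ is
$\check u_t(\omega):=u_t(\theta_{-t}\omega)$. The pullback trajectory from a
random state $x$ is
\[
\check\xi^{x,u}_t(\omega):=\varphi(t,\theta_{-t}\omega,x(\theta_{-t}\omega),u)\,.
\]
The symbol $\longrightarrow_\theta$ denotes convergence $\theta$-almost
everywhere with a tempered dominating variable. An \emph{equilibrium} for a
random variable $u\colon\Omega\to U$ is a random variable $x$ such that $x_t$
solves~\eqref{eq:sys} with input $u_t$, $\theta$-almost everywhere. It is
\emph{globally attracting} if the pullback trajectory from each tempered state
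converges to it $\theta$-almost everywhere.

\begin{definition}[I/S Characteristics]
System~\eqref{eq:sys} has a \emph{characteristic on $U$} if each random
variable $u\colon\Omega\to U$ has a tempered, globally attracting equilibrium
$\K(u)$. It has a \emph{causal characteristic on $U$} if this holds for each
causal $u$.
\end{definition}

The first notion is that of~\cite{FS1}. The next two lemmas reduce both notions
to uniqueness of equilibria.

\begin{lemma}[Extreme Equilibria]\label{lem:ext}
There is a causal, tempered random interval $B=[b^-,b^+]$ that is forward
invariant under every $\theta$-input. Every pullback trajectory from a tempered
state is dominated by a tempered variable, and lies in $B(\omega)$ for all
large $t$, $\theta$-almost everywhere. For each random variable
$u\colon\Omega\to U$, the limits
\[
\K^\pm(u):=\lim_{t\to\infty}\check\xi_t^{b^\pm,u}
\]
are equilibria, and every equilibrium for $u$ lies between them almost surely.
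They are nondecreasing in $u$, and causal if $u$ is. If $u$ is constant, they
coincide almost surely and have density $\rho_u$.
\end{lemma}

\begin{proof}
Let $\eta(\omega):=-\sigma\int_{-\infty}^0e^s\omega(s)\,ds$. Then
$d\eta_t=-\eta_t\,dt+\sigma\,dW_t$ and $\eta_t=o(|t|)$. By (F1),
\[
(f(z+y)-f(z))\operatorname{sign}y\le-c|y|+C\,,\qquad y,z\in\R\,.
\]
So $y:=\xi-\eta$ satisfies $\frac d{dt}|y|\le-c|y|+G_t$, where
$G:=C+|f(\eta)|+|\eta|$ is tempered. Put
$R:=1+\int_{-\infty}^0e^{cs}G_s\,ds$ and $b^\pm:=\eta\pm R$. Integration shows
that $B$ is forward invariant and that
\begin{equation}\label{eq:absorb}
|\check\xi^{x,u}_t-\eta|\le R-1+e^{-ct}|x_{-t}-\eta_{-t}|\,.
\end{equation}
This gives the claims about tempered states.

By invariance of $B$, the limits $\K^\pm(u)$ are monotone. They are equilibria
because $\varphi$ is continuous in $x$, and they inherit monotonicity and
causality from $\varphi$. If $x$ is any equilibrium, then
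$|x_{-t}-\eta_{-t}|$ is almost surely bounded along a sequence $t\to\infty$, by
recurrence. So~\eqref{eq:absorb} gives $x\in B$, and hence
$\K^-(u)\le x\le\K^+(u)$.

For constant $u$, we argue as in~\cite{CF}. Both $\K^\pm(u)$ are independent of
the future noise, so both have the invariant density $\rho_u$. Being ordered,
they coincide.
\end{proof}

We will use throughout the notation
\[
x^-:=\K^-(\alpha)\,,\qquad x^+:=\K^+(\beta)\,,\qquad
X:=\max\{|x^-|,|x^+|\}\,.
\]
All equilibria lie in $[x^-,x^+]$, and $X$ has Gaussian tails. Since
$\alpha<\beta$, we have $x^-<x^+$.

Call $u$ \emph{synchronizing} if $\K^-(u)=\K^+(u)$ almost surely, and denote the
common value by $\K(u)$. The event $\{\K^-(u)=\K^+(u)\}$ is $\theta$-invariant.
So an input that is not synchronizing has two tempered equilibria that differ
almost surely, and it has no globally attracting one.

\begin{lemma}\label{lem:cics}
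Let $u_\infty$ be synchronizing. If $u$ is a $\theta$-input with
$\check u_t\to u_\infty$ $\theta$-almost everywhere, then
$\check\xi^{x,u}_t\longrightarrow_\theta\K(u_\infty)$ for every tempered $x$.
If $u^{(n)}$ is a sequence of random variables in $U$ with
$u^{(n)}\to u_\infty$ $\theta$-almost everywhere, then
$\K^\pm(u^{(n)})\longrightarrow_\theta\K(u_\infty)$.
\end{lemma}

\begin{proof}
Fix $T>0$. For $t\ge T$, the point $\check\xi_t^{x,u}(\omega)$ is the value at
time $0$ of the solution that starts at time $-T$ from
$\check\xi^{x,u}_{t-T}(\theta_{-T}\omega)$, with input
$s\mapsto\check u_{t+s}(\theta_s\omega)$. For large $t$, the starting point
lies in $B(\theta_{-T}\omega)$. The input converges in $L^1[-T,0]$ to
$s\mapsto u_\infty(\theta_s\omega)$, by bounded convergence.

Since $f'$ is bounded above, Gronwall's inequality places every limit point of
$\check\xi^{x,u}_t$ in
$[\check\xi_T^{b^-,u_\infty},\check\xi_T^{b^+,u_\infty}]$. This interval
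shrinks to $\K(u_\infty)$ as $T\to\infty$. Domination follows from
Lemma~\ref{lem:ext}. The second claim is proved in the same way.
\end{proof}

Hence there is a characteristic on $U$ if and only if every $u$ is
synchronizing, and the conclusion of the CICS theorem then holds. The same is
true for causal characteristics and causal limiting inputs.

\subsection{Growth Rates}

We record two elementary facts for repeated use.

\begin{lemma}\label{lem:stat}
Let $Y,G,H$ be random variables with $dY_t=G_t\,dt+H_t\,dW_t$ and $G$
integrable. Suppose either that $H=0$, or that all three are causal and $H$ is
square integrable. Then $\E G=0$.
\end{lemma}

\begin{proof}
Integrate over $[0,t]$ and divide by $t$. The variables $Y_t-Y_0$ are tight,
and the stochastic integral has variance $O(t)$. Now apply the ergodic theorem.
\end{proof}

\begin{lemma}\label{lem:unstable}
Let $g\in C^1(\R)$ satisfy $|g'(x)|\le Ce^{C|x|}$. Suppose that two processes
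satisfy $x_t^-\le\xi_t<\hat\xi_t\le x_t^+$ and
$\frac d{dt}(\hat\xi_t-\xi_t)=g(\hat\xi_t)-g(\xi_t)$, and that both pullbacks
converge almost surely to $y$. Then $\E g'(y)\le0$.

In particular, an input that has an equilibrium $y$ with $\E f'(y)>0$ is not
synchronizing.
\end{lemma}

\begin{proof}
Invariance of $\PP$ and dominated convergence give
$\E|g[\xi_t,\hat\xi_t]-g'(y_t)|\to0$. Therefore
\[
\frac1t\log\frac{\hat\xi_t-\xi_t}{\hat\xi_0-\xi_0}
=\frac1t\int_0^tg[\xi_s,\hat\xi_s]\,ds\longrightarrow\E g'(y)
\]
in probability. Since $\hat\xi_t-\xi_t\le2X_t$, the limit cannot be positive.
For the last claim, take $g=f$ and the trajectories that start at $x^-$ and
$x^+$.
\end{proof}

\section{Causal Inputs}\label{sec:causal}

\subsection{Converging Input to Converging State}

Define
\[
\Lambda(U):=\sup\Big\{\int f'\rho_k\;;\ k\colon\R\to U\text{ Borel}\Big\}\,.
\]

\begin{theorem}[Causal CICS]\label{thm:causal}
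Under {\em (F1)} and {\em (F2)}, the following are equivalent:
\begin{itemize}
\item[{\em (1)}] $\Lambda(U)\le0$;
\item[{\em (2)}] system~\eqref{eq:sys} has a causal characteristic on $U$;
\item[{\em (3)}] for each causal $u_\infty\colon\Omega\to U$ there is a random
variable $\K(u_\infty)$ such that
$\check\xi_t^{x,u}\longrightarrow_\theta\K(u_\infty)$ for every tempered $x$
and every $\theta$-input $u$ with $\check u_t\longrightarrow_\theta u_\infty$.
\end{itemize}
\end{theorem}

In other words, a single inequality decides whether the CICS theorem survives
for causal limits. The transient input and the initial state in (3) are allowed
to anticipate the noise.

The proof uses a Poisson equation. Let $g$ satisfy
\begin{itemize}
\item[(G)] $g$ satisfies (F1), and $g'-f'$ and $g''-f''$ are bounded.
\end{itemize}
Given a Borel function $k\colon\R\to U$, put $\lambda:=\int g'\rho_k$ and
\begin{equation}\label{eq:v}
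v(x):=\frac1{a\rho_k(x)}\int_{-\infty}^x(\lambda-g')\rho_k
=\frac1{a\rho_k(x)}\int_x^\infty(g'-\lambda)\rho_k\,.
\end{equation}
Then $v$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:poisson}
av'+(f+k)v+g'=\lambda\,.
\end{equation}
Moreover $v$ is bounded. Indeed, near $\pm\infty$ the function $\rho_k$ is
monotone, and $|g'-\lambda|\rho_k\le C|f+k|\rho_k=Ca|\rho_k'|$ by (F2).

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
Properties (2) and (3) are equivalent by Lemma~\ref{lem:cics}.

{\bf (1) implies (2).} The functions $k\colon\R\to U$ form a weak-$*$
sequentially compact subset of $L^\infty$. The map $k\mapsto\int f'\rho_k$ is
sequentially continuous on it, by dominated convergence. Let $k$ be a
maximizer, and define $v$ by~\eqref{eq:v} with $g=f$, so that
$\lambda=\Lambda(U)$. For any other $\tilde k\colon\R\to U$, we have
\[
\int(av'+(f+\tilde k)v)\rho_{\tilde k}=\int(av\rho_{\tilde k})'=0\,.
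\]
So~\eqref{eq:poisson} gives
\[
\int f'\rho_{\tilde k}=\lambda+\int(\tilde k-k)v\rho_{\tilde k}\,.
\]
Take $\tilde k=\beta$ where $v>0$, and $\tilde k=\alpha$ elsewhere. Maximality
forces $kv=\max\{\alpha v,\beta v\}$ almost everywhere. After changing $k$ on a
null set, this holds everywhere. Then $kv$ is continuous, so $v\in C^1$
and~\eqref{eq:poisson} holds everywhere.

Now let $u$ be causal, and put $x:=\K^-(u)$ and $\hat x:=\K^+(u)$. We have
$(u-k(x))v(x)\le0$. Lemma~\ref{lem:collapse} below gives $x=\hat x$.

{\bf (2) implies (1).} Suppose that $\Lambda(U)>0$. By bounded approximation,
there is a smooth $k\colon\R\to U$, constant near $+\infty$ and near $-\infty$,
with $\int f'\rho_k>0$. The drift $f+k$ satisfies (F1) and (F2). By
Lemmas~\ref{lem:ext} and~\ref{lem:cics}, the equation
\begin{equation}\label{eq:closed}
dy_t=(f(y_t)+k(y_t))\,dt+\sigma\,dW_t
\end{equation}
has a causal, globally attracting equilibrium $y$ with density $\rho_k$. This
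$y$ is also an equilibrium of~\eqref{eq:sys} for the causal input $k(y)$, and
$\E f'(y)>0$. By Lemma~\ref{lem:unstable}, that input is not synchronizing.
\end{proof}

It remains to prove the lemma used above. We state it in a form that will also
serve in Section~\ref{sec:sg}.

\begin{lemma}\label{lem:collapse}
Let $g$ satisfy {\em (G)}, and let $k,\lambda,v$ be as in~\eqref{eq:v}. Assume
that $\lambda\le0$, that $v\in C^1$, and that~\eqref{eq:poisson} holds
everywhere. Let $x$ be a causal equilibrium for a causal input $u$. Let
$\hat x\in[x,x^+]$ be causal, and suppose that $D:=\hat x-x$ satisfies
\[
\dot D_t=g(\hat x_t)-g(x_t)\qquad\text{and}\qquad(u-k(x))v(x)\le C_0D
\]
for some constant $C_0\ge0$. Then $D=0$ almost surely.
\end{lemma}

\begin{proof}
The event $\{D=0\}$ is invariant, so suppose that $D>0$ almost surely. We let
$Y$ stand for variables of the form $Ce^{CX}$; these have all moments. We
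abbreviate $v(x)$ to $v$.

Put $Z:=\log D+\int_0^xv$. It\^o's formula and~\eqref{eq:poisson} show that $Z$
has drift
\[
g[x,\hat x]-g'(x)+\lambda+(u-k(x))v\,.
\]
Let $N:=|g[x,\hat x]-g'(x)|+C_0D$. Then we can write
\begin{equation}\label{eq:Z}
dZ=(N-S)\,dt+\sigma v\,dW\,,\qquad|\lambda|\le S\le Y\,,\qquad0\le N\le DY\,.
\end{equation}
Since $v$ is bounded, $D\le e^ZY$, and so $N\le e^ZY$.

Choose $x_*$ such that $g'\le-c$ outside $(-x_*,x_*)$. We claim that
\begin{equation}\label{eq:far}
\mathbf1_{\{|x|>x_*\}}\le CS+Y|v|\,.
\end{equation}
If $\lambda<0$, this follows from $S\ge|\lambda|$. If $\lambda=0$, the relevant
integrand in~\eqref{eq:v} has constant sign and modulus at least $c\rho_k$.
Moreover, $\rho_k$ changes by a bounded factor within distance $e^{-C|x|}$ of
$x$. So $|v|\ge ce^{-C|x|}$ for $|x|>x_*$, which proves~\eqref{eq:far}.

We will show that the lower tail of $Z$ decays faster than every exponential,
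and then that this is impossible. Fix an integer $n\ge2$ and a level
$\ell\le0$, and put
\[
J(z):=(1+e^z)^{-n}\,,\qquad H(z):=\int_z^\infty J\,.
\]
With constants depending on $n$,
\begin{equation}\label{eq:J}
|J'|+|J''|\le CJ\,,\qquad J\le CH\,,\qquad e^zH(z)\le CJ(z)^{1-1/n}\,.
\end{equation}
Below, $J$, $H$ and their derivatives are evaluated at $Z-\ell$, and
$A:=\E J$. No constant depends on $\ell$.

{\bf The drift of $Z$.} Let $\zeta$ be a continuous cutoff with values in
$[0,1]$ that vanishes near $-\infty$, and let $\chi'(z)=\int_z^\infty J\zeta$.
Apply It\^o's formula and Lemma~\ref{lem:stat} to $\chi(Z-\ell)$, and then let
$\zeta\uparrow1$. Monotone convergence gives
\[
\E[HS]+a\,\E[Jv^2]=\E[HN]\,.
\]
By~\eqref{eq:J}, we have $HN\le e^\ell J^{1-1/n}Y$. H\"older's inequality
therefore yields
\begin{equation}\label{eq:step1}
\E[J(N+S+v^2)]\le Ce^\ell A^{1-1/n}\,.
\end{equation}

{\bf The drift of $x$.} Choose a compactly supported $\psi\in C^2$ such that
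$a\psi''+(f+\tilde u)\psi'\ge1$ on $[-x_*,x_*]$ for all $\tilde u\in U$. On
that interval one can take $\psi(x)=Ce^{bx}$, with $b$ and $C$ large. The drift
of $J\psi(x)$ is
\[
J\,(a\psi''+(f+u)\psi')+\psi\,(J'(N-S)+aJ''v^2)+2aJ'v\psi'\,,
\]
and it has mean zero by Lemma~\ref{lem:stat}. Using~\eqref{eq:J},
\eqref{eq:far} and the boundedness of $v$, we get
\[
A\le C\,\E[J\mathbf1_{\{|x|>x_*\}}]+C\,\E[J(N+S+|v|)]
\le C\,\E[J(N+S+Y|v|)]\,.
\]
Now $\E[JY|v|]\le\E[Jv^2]^{1/2}\,\E[JY^2]^{1/2}$ and
$\E[JY^2]\le CA^{1-1/n}$. So~\eqref{eq:step1} gives
$A\le Ce^{\ell/2}A^{1-1/n}$. We conclude that, for every $n\ge2$,
\begin{equation}\label{eq:tail}
\PP(Z\le\ell)\le2^nA\le C_ne^{n\ell/2}\,,\qquad\ell\le0\,.
\end{equation}

{\bf A lower bound.} Consider~\eqref{eq:sys} with constant input $\alpha$,
started at $x_*+1$. Since Wiener measure has full support, there is a
probability $\pi>0$ that the solution stays above $x_*$ on $[0,1]$ and ends
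above $x_*+1$. By comparison and the Markov property, for integer $T$ the event
\[
\{x^-_t\ge x_*\text{ for all }t\in[0,T]\}
\]
has probability at least $c\pi^T$. On this event $D_T\le2X_0e^{-c_1T}$, for a
constant $c_1>0$.

Outside an event of probability $Ce^{-cT^{4/3}}$, both $X_0$ and $X_T$ are at
most $T^{2/3}$. Since $Z_T\le\log D_T+CX_T$, it follows that
$\PP(Z\le-c_1T/2)\ge c\pi^T$ for large $T$. This contradicts~\eqref{eq:tail}
when $n$ is large.
\end{proof}

\begin{example}[Cubic Switch]\label{ex:causal}
Let $f(x)=x-x^3$ and $U=[-M,M]$, and put $k_*(x):=-M\operatorname{sign}x$. For
any $k\colon\R\to U$, the ratio $(\rho_k(x)+\rho_k(-x))/\rho_{k_*}(x)$ is
nondecreasing for $x\ge0$. Since $f'$ decreases with $|x|$, the supremum
$\Lambda(U)$ is attained at $k_*$.

This supremum is continuous and strictly increasing in $M$. It tends to
$-a^{-1}\int f^2\rho_0<0$ as $M\to0$, and to $1$ as $M\to\infty$. So there is a
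causal characteristic \emph{if and only if} $M\le M_{\rm causal}(\sigma)$,
where $M_{\rm causal}(\sigma)$ is the unique root of
\[
\int_0^\infty(1-3x^2)\exp\Big(\frac{x^2-x^4/2-2Mx}{\sigma^2}\Big)\,dx=0\,.
\]

To let $\sigma\to0$, note that $\max_{x\ge0}(x/2-x^3/4)=\sqrt{2/27}$. If
$M>\sqrt{2/27}$, the exponent is maximal only at $x=0$, where $f'>0$. If
$M<\sqrt{2/27}$, it is maximal only at the larger positive root of $x-x^3=M$,
where $f'<0$. Laplace's method gives
\[
M_{\rm causal}(\sigma)\longrightarrow\sqrt{2/27}\,.
\]
For comparison, the noise-free system is bistable for $|u|<\sqrt{4/27}$.
\end{example}

\subsection{Cascades}

The same criterion settles how far the result of~\cite{FS1} on cascades with
bounded outputs extends for~\eqref{eq:sys}.

\begin{corollary}
Suppose that $\Lambda(U)\le0$. Let an RDS over $\theta$ have a causal, globally
attracting equilibrium and a continuous output function with values in $U$.
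Then its cascade with~\eqref{eq:sys} has a globally attracting equilibrium.

If $\Lambda(U)>0$, this fails for a scalar upstream equation with a smooth
output.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:causal}\,(3). For the second, use
\eqref{eq:closed} with output $k$, as in the proof of that theorem.
\end{proof}

If the input range is unrestricted, the noise is of no help.

\begin{corollary}
For any fixed $\sigma>0$, system~\eqref{eq:sys} has a characteristic on every
compact interval if and only if $f$ is nonincreasing. The same holds for causal
characteristics.
\end{corollary}

\begin{proof}
Suppose that $f'(x_0)>0$, and take $k=-M\operatorname{sign}(x-x_0)$. Then
$\int f'\rho_k\to f'(x_0)$ as $M\to\infty$, so $\Lambda([-M,M])>0$ for large
$M$.

Conversely, let $f'\le0$, and suppose that some input has equilibria
$y<\hat y$. Lemma~\ref{lem:stat}, applied to $\log(\hat y-y)$, gives
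$\E f[y,\hat y]=0$. But $f[y,\hat y]\le0$, and the inequality is strict when
$x^-$ is large, which happens with positive probability.
\end{proof}

\section{Anticipating Inputs}\label{sec:all}

We now return to the definition of~\cite{FS1}, in which every stationary input
is tested. Put $F(x):=\int_0^xf$, and suppose that the system is a switch
balanced at input zero:
\begin{itemize}
\item[(B1)] $F$ attains its maximum at exactly two points $z_-<z_+$, and $f$
has exactly one zero $z_0$ between them;
\item[(B2)] the numbers $\kappa_\pm:=-f'(z_\pm)$ and $\kappa_0:=f'(z_0)$ are
positive.
\end{itemize}
Define $p(m)\in(0,1)$ by
\[
\frac{p(m)}{1-p(m)}=\sqrt{\frac{\kappa_-}{\kappa_+}}\;e^{2m(z_+-z_-)}\,.
\]
This is the limiting probability, as $\sigma\to0$, of finding the state near
$z_+$ under the constant input $m\sigma^2$.

\begin{theorem}[Sharp Range of the Characteristic]\label{thm:all}
Assume {\em (F1), (F2), (B1)} and {\em (B2)}. Fix $m_-<m_+$, write
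$p_\pm:=p(m_\pm)$, and put
\[
U:=[m_-\sigma^2,m_+\sigma^2]\,,\qquad
\Gamma:=\kappa_0(p_+-p_-)-\kappa_+p_--\kappa_-(1-p_+)\,.
\]
\begin{itemize}
\item[{\em (1)}] If $\Gamma<0$, then for all small $\sigma$
system~\eqref{eq:sys} has a characteristic on $U$.
\item[{\em (2)}] If $\Gamma>0$, then for all small $\sigma$ there is a
stationary input in $U$ with two distinct tempered equilibria. In particular
there is no characteristic on $U$.
\end{itemize}
\end{theorem}

The idea is that a small input can hold the state at the unstable point $z_0$
whenever $z_0$ lies between $x^-$ and $x^+$, provided that it knows the future
noise. The number $\Gamma$ is the limiting Lyapunov exponent of such a
trajectory.

\begin{proof}
The density of $x^\pm$ is proportional to $\exp(2F(x)/\sigma^2+2m_\pm x)$. By
Laplace's method, its law converges to
$p_\pm\delta_{z_+}+(1-p_\pm)\delta_{z_-}$, and each moment $\E e^{CX}$ stays
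bounded as $\sigma\to0$. Since $x^-\le x^+$, the pair $(x^-,x^+)$ converges in
law to a pair that takes the values
\[
(z_-,z_-)\,,\qquad(z_-,z_+)\,,\qquad(z_+,z_+)
\]
with probabilities $1-p_+$, $p_+-p_-$ and $p_-$, respectively. We call the
middle case the \emph{split phase}.

Any finite family of random variables in $[x^-,x^+]$ is tight. We may therefore
pass to joint limits in law along subsequences, and expectations of continuous
functions of at most exponential growth converge. Outside the split phase, all
members of such a family have the same limit as $x^-$ and $x^+$.

{\bf Proof of (1).} Suppose that, along a sequence $\sigma\to0$, there are
inputs $u$ with equilibria $y<\hat y$. Lemma~\ref{lem:stat}, applied to
$\log(\hat y-y)$, gives
\begin{equation}\label{eq:zero}
\E f[y,\hat y]=0\,.
\end{equation}
Let $\chi'(r):=f(z_-+r)$ for $0\le r\le z_+-z_-$, and $\chi'(r):=0$ otherwise.
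This function is continuous. The process $y_t-x^-_t$ is absolutely continuous,
because the noise cancels. So Lemma~\ref{lem:stat} gives
\[
\E\big[\chi'(y-x^-)\,(f(y)-f(x^-)+u-\alpha)\big]=0\,.
\]
Pass to a joint limit of $(x^-,y,\hat y,x^+)$, noting that $u-\alpha\to0$
uniformly. The limiting integrand is $f(y)^2$ in the split phase, and zero
otherwise. Thus in the split phase $y\in\{z_-,z_0,z_+\}$, and the same holds
for $\hat y$. Consequently
\[
f[y,\hat y]\in\{0,\kappa_0,-\kappa_-,-\kappa_+\}
\]
there, so that $f[y,\hat y]\le\kappa_0$. In the other two phases,
$f[y,\hat y]$ equals $-\kappa_-$ and $-\kappa_+$, respectively.
Hence~\eqref{eq:zero} gives $0\le\Gamma$.

{\bf Proof of (2): the input.} We look for a state and an input that divide
their ranges in the same proportion:
\begin{equation}\label{eq:ansatz}
y=x^-+r\,(x^+-x^-)\,,\qquad u=\alpha+r\,(\beta-\alpha)\,,\qquad
r=\frac1{1+e^{-q}}\,,
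\end{equation}
where $q$ is a real random variable. The process $y_t$ solves~\eqref{eq:sys}
with input $u_t$ provided that
\[
(x^+-x^-)\,\dot r=f(y)-(1-r)f(x^-)-rf(x^+)\,.
\]
The right-hand side equals $r(1-r)(x^+-x^-)(f[x^-,y]-f[y,x^+])$. So it suffices
to find a stationary solution of
\begin{equation}\label{eq:q}
\dot q=\Phi(\theta_t\omega,q)\,,\qquad\Phi(\cdot,q):=f[x^-,y]-f[y,x^+]\,,
\end{equation}
where $y$ depends on $q$ through~\eqref{eq:ansatz}. The function $\Phi$ is
Lipschitz in $q$, locally uniformly in time, and $|\Phi|\le Ce^{CX}$.
So~\eqref{eq:q} generates a flow of increasing homeomorphisms of $\R$, in both
time directions.

{\bf A stationary solution.} The limits of $\Phi$ as $q\to\pm\infty$ satisfy,
as $\sigma\to0$,
\begin{align*}
\E\Phi(\cdot,+\infty)&=\E\big(f[x^-,x^+]-f'(x^+)\big)
\longrightarrow\kappa_+(p_+-p_-)>0\,,\\
\E\Phi(\cdot,-\infty)&=\E\big(f'(x^-)-f[x^-,x^+]\big)
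\longrightarrow-\kappa_-(p_+-p_-)<0\,.
\end{align*}
Fix $\sigma$ so small that both expectations have these signs. By dominated
convergence, there is a $Q>0$ such that $\Phi^+:=\inf_{q\ge Q}\Phi(\cdot,q)$
has positive mean and $\Phi^-:=\sup_{q\le-Q}\Phi(\cdot,q)$ has negative mean.

For $T>0$, let $q^T$ be the solution of~\eqref{eq:q} with $q^T(T)=0$. If
$|q^T(0)|>Q$, integrate up to the first positive time at which $|q^T|=Q$. This
shows that, in all cases,
\[
-Q-\sup_{t\ge0}\int_0^t\Phi^-_s\,ds\;\le\;q^T(0)\;\le\;
Q-\inf_{t\ge0}\int_0^t\Phi^+_s\,ds\,.
\]
Both bounds are almost surely finite by the ergodic theorem. Hence
$q:=\limsup_{T\to\infty}q^T(0)$ is almost surely finite. Increasing
homeomorphisms commute with $\limsup$. So the set where $q$ is finite is
invariant, and on it $q(\theta_t\omega)$ solves~\eqref{eq:q}.
Thus~\eqref{eq:ansatz} defines a stationary input $u$ in $U$ and an equilibrium
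$y$ for it.

{\bf The equilibrium is unstable.} Put $r_0:=(z_0-z_-)/(z_+-z_-)$. Apply
Lemma~\ref{lem:stat} to the function of $q$ whose derivative is $r-r_0$. This
gives
\begin{equation}\label{eq:balance}
\E\big[(r-r_0)\,(f[x^-,y]-f[y,x^+])\big]=0\,.
\end{equation}
Pass to any joint limit of $(x^-,x^+,r)$ as $\sigma\to0$. Outside the split
phase, the integrand vanishes. In the split phase, it equals
\[
\frac{(y-z_0)\,f(y)}{(y-z_-)(z_+-y)}\,,
\]
extended continuously to $[z_-,z_+]$. By (B1), $f<0$ on $(z_-,z_0)$ and $f>0$
on $(z_0,z_+)$. By (B2), the values at the endpoints are positive. So the
displayed function is positive on $[z_-,z_+]$, except at $z_0$.

Therefore~\eqref{eq:balance} forces $y=z_0$ in the split phase. This holds for
every subsequential limit, so
\[
\E f'(y)\longrightarrow-\kappa_-(1-p_+)+\kappa_0(p_+-p_-)-\kappa_+p_-=\Gamma>0\,.
\]
By Lemma~\ref{lem:unstable}, $u$ is not synchronizing when $\sigma$ is small.
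\end{proof}

\begin{example}[Cubic Switch]
For $f(x)=x-x^3$ we have $z_\pm=\pm1$, $\kappa_\pm=2$ and $\kappa_0=1$. With
$m_\pm=\pm m$, we get
\[
p_+-p_-=\tanh2m\,,\qquad\Gamma=3\tanh2m-2\,.
\]
So $\Gamma$ changes sign at $e^{4m}=5$. A characteristic on an interval
restricts to every subinterval. Hence the supremum $M_{\rm all}(\sigma)$ of the
$M$ for which there is a characteristic on $[-M,M]$ satisfies
\[
\lim_{\sigma\to0}\frac{M_{\rm all}(\sigma)}{\sigma^2}=\frac{\log5}4\,.
\]
At this threshold, the inputs move the probability of the upper well only from
$1/6$ to $5/6$.
\end{example}

The gap between the two notions is not special to the cubic.

\begin{corollary}
Assume {\em (F1), (F2), (B1)} and {\em (B2)}. If $M>0$ is sufficiently small,
then for all small $\sigma$ system~\eqref{eq:sys} has a causal characteristic
on $[-M,M]$, but no characteristic there.
\end{corollary}

\begin{proof}
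The second claim follows from Theorem~\ref{thm:all}, since $\Gamma\to\kappa_0$
as $m_\pm\to\pm\infty$. For the first, choose a neighborhood of $\{z_-,z_+\}$
on which $f'\le-c$. Outside it, $F(x)\le\max F-c(1+x^2)$. If $M$ is small, it
follows that $\rho_k(x)\le Ce^{-c(1+x^2)/a}$ outside this neighborhood,
uniformly in $|k|\le M$. So $\Lambda([-M,M])<0$ for small $\sigma$.
\end{proof}

\section{Small-Gain Theorem}\label{sec:sg}

\subsection{Feedback Interconnections}

Let $k\colon\R\to U$ be nonincreasing and $C^2$, with $k''$ bounded and
$k'(x)\to0$ as $|x|\to\infty$. Let $y$ be the globally attracting equilibrium
of~\eqref{eq:closed} for this $k$. Consider the inhibitory networks
\begin{equation}\label{eq:net}
d\xi_i=\Big(f(\xi_i)+\sum_{j=1}^dw_{ij}k(\xi_j)\Big)dt+\sigma\,dW\,,
\qquad i=1,\dots,d\,,
\end{equation}
where $w_{ij}\ge0$ and $\sum_jw_{ij}=1$. The noise is common to all nodes.
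These networks include inhibitory rings of odd length, which are negative
feedback loops. The \emph{toggle} is the network with $d=2$ and
$w_{12}=w_{21}=1$.

When $\Lambda(U)\le0$, the \emph{gain} $\G(u):=k(\K(u))$ maps causal inputs to
causal inputs and reverses their order.

\begin{theorem}[Exact Small-Gain Condition]\label{thm:sg}
Under {\em (F1), (F2)} and these assumptions on $k$, the following are
equivalent:
\begin{itemize}
\item[{\em (1)}] $\int k^2\rho_k\le\int f^2\rho_k$;
\item[{\em (2)}] in every network~\eqref{eq:net}, the equilibrium
$(y,\dots,y)$ is globally attracting;
\item[{\em (3)}] the toggle has a globally attracting equilibrium.
\end{itemize}
If $\Lambda(U)\le0$, they are also equivalent to the causal small-gain
condition:
\begin{itemize}
\item[{\em (4)}] $\G^n(u)\to k(y)$ almost surely, for every causal
$u\colon\Omega\to U$.
\end{itemize}
\end{theorem}

\begin{proof}
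The function $g:=f-k$ satisfies (G), and integration by parts gives
\[
\lambda:=\int g'\rho_k=\frac1a\int(k^2-f^2)\rho_k\,.
\]
So (1) says that $\lambda\le0$.

{\bf Comparison with the toggle.} A solution $(\xi,\hat\xi)$ of the toggle
satisfies
\[
\frac d{dt}(\hat\xi-\xi)=g(\hat\xi)-g(\xi)\,,
\]
so the inequality $\xi\le\hat\xi$ is preserved. If all coordinates of a
solution of~\eqref{eq:net} lie in $[\xi,\hat\xi]$ at one time, they do so at
all later times. Indeed, since $k$ is nonincreasing and Lipschitz, their
largest distance $\delta$ from this interval satisfies $\dot\delta\le C\delta$.

Each node receives an input in $U$, so Lemma~\ref{lem:ext} applies to it. Start
the toggle at $(b^-,b^+)$. By the comparison just made, the pullback intervals
are nested. They converge to an interval $[x,\hat x]$, where $(x,\hat x)$ is a
causal equilibrium of the toggle. Thus $x$ is an equilibrium of~\eqref{eq:sys}
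for the input $k(\hat x)$, and $\hat x$ is one for $k(x)$.

Given any $T$, a pullback trajectory of~\eqref{eq:net} from a tempered state
eventually has all coordinates in $B(\theta_{-T}\omega)$ at time $-T$. So all
its limit points lie in $[x,\hat x]^d$. In particular, (2) holds if
$x=\hat x$.

{\bf Equivalence of (1), (2) and (3).} We have
$|k(\hat x)-k(x)|\le C(\hat x-x)$. So if $\lambda\le0$,
Lemma~\ref{lem:collapse} with $u=k(\hat x)$ gives $x=\hat x$. Hence (1) implies
(2), and (2) clearly implies (3). If (3) holds, the attracting equilibrium must
be $(y,y)$. Lemma~\ref{lem:unstable}, applied to the solution of the toggle
that starts at $(x^-,x^+)$, then gives $\lambda=\E g'(y)\le0$.

{\bf The gain.} Suppose that $\Lambda(U)\le0$. If (4) holds, note that
$u:=k(\hat x)$ satisfies $\G(u)=k(x)$ and $\G^2(u)=u$. Hence
$k(x)=k(\hat x)$, so that $x=\hat x$, and (2) follows.

Conversely, assume (3). If $u$ is causal and $\G^2(u)=u$, then
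$(\K(u),\K(\G(u)))$ is a tempered equilibrium of the toggle, and so $u=k(y)$.
The sequences $\G^{2n}(\alpha)$ and $\G^{2n}(\beta)$ are monotone. By
Lemma~\ref{lem:cics}, their limits are fixed by $\G^2$, so both equal $k(y)$.
For any causal $u$, these sequences enclose $\G^{2n}(u)$ and $\G^{2n+1}(u)$.
This proves (4).
\end{proof}

\begin{example}[Cubic Switch]
Take $f(x)=x-x^3$, $k(x)=-\gamma\tanh x$ and $U=[-\gamma,\gamma]$, with
$0<\gamma<1/2$. As $\sigma\to0$, the density $\rho_k$ concentrates at nonzero
roots of $x-x^3=\gamma\tanh x$. At such a root $x^2\ge1-\gamma$, and therefore
\[
g'(x)\le1-3(1-\gamma)+\gamma<0\,.
\]
So for small $\sigma$, every network~\eqref{eq:net} has a globally attracting
equilibrium. If $\gamma<\sqrt{2/27}$, the causal gain is also defined for small
$\sigma$, and it satisfies the small-gain condition. By contrast, the
characteristic required in~\cite{FS1,FS2} exists on $U$ only when
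$\gamma\le M_{\rm all}(\sigma)=O(\sigma^2)$.
\end{example}

\subsection{Discussion}

The gain iteration started from constants produces only causal inputs. A
hypothesis on all stationary inputs thus asks for more than that argument uses,
and for a noisy switch it shrinks the admissible range from order one to order
$\sigma^2$. Theorem~\ref{thm:causal} shows exactly how much of the range can be
recovered.

Our criteria rely on the explicit invariant densities of scalar diffusions, and
we have not obtained analogues for vector-valued open-loop systems.
Theorem~\ref{thm:all} is asymptotic in $\sigma$, and it leaves the case
$\Gamma=0$ open.

\end{document}
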